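# Saturation of Frank-Wolfe Bayesian Quadrature: Optimal Weights at the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank-Wolfe Bayesian Quadrature (FWBQ) and its line-search variant (FWLSBQ) choose design points by the Frank-Wolfe algorithm and then weight them optimally. In infinite dimensions their general guarantee is the Monte Carlo rate $n^{-1/2}$. That guarantee takes no credit for the optimal weights, so one might expect much better rates for smooth kernels. We prove that for FWLSBQ its exponent cannot be improved. For every Matérn kernel on $\mathbb R^d$ of integer Sobolev order $s\ge2$ and every starting point, we construct a smooth, positive, rapidly decaying density for which FWLSBQ has convergence exponent exactly $1/2$. The optimal exponent is $s/d$. Explicit rational densities come arbitrarily close to $1/2$, and on them independent samples are a polynomially better design. We also show that, however smooth the Matérn kernel, neither method attains $\mathcal O(n^{-1})$ for any bounded density with power-law tails.

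## 1 Introduction

The accuracy of a quadrature rule depends on where the integrand is evaluated and on how the evaluations are weighted. Bayesian Quadrature (BQ) settles the second question, since its weights minimise the worst-case error for any given design [6]. It is tempting to settle the first by a cheap greedy method and rely on the weights to repair its defects.

Briol, Oates, Girolami and Osborne [3] did this with the Frank-Wolfe (FW) designs of [1]. In a finite-dimensional reproducing kernel Hilbert space (RKHS) they proved the rate $n^{-1}$ for FWBQ and an exponential rate for FWLSBQ. They noted that $n^{-1/2}$ survives without their assumptions. Their proofs bound the error with BQ weights by the error with FW weights. Yet in their experiments, run with infinite-dimensional spaces on unbounded domains, reweighting gains orders of magnitude. Pronzato [10] later obtained bounds of order $n^{-1/2}$ for these and related methods, and found such bounds pessimistic in practice.

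For other designs, optimal weights do yield fast rates. Karvonen and Santin [7] proved the optimal Sobolev rate $n^{-s/d}$ for Sequential BQ with doubling measures. Bandoni, Robert and Stoehr [2] constructed designs attaining it on $\mathbb R^d$, including for Student targets. The negative results we know concern FW with its own weights. The geometric condition behind the fast rates fails in infinite dimensions [1], and herding misses the rate $n^{-1}$ for a specially built continuous kernel [5]. Line search also suffers from the classical zigzagging of Canon and Cullum [4]. None of these results limits what reweighting can achieve.

This paper gives lower bounds that hold for every choice of weights on the FW points, with standard kernels and on problems where the rate $n^{-s/d}$ is attainable. We show that (i) both methods saturate at $n^{-1}$, (ii) FWLSBQ can be polynomially slower than BQ with independent samples, and (iii) the exponent $1/2$ in [3] is sharp for FWLSBQ.

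## 2 Background

### 2.1 Quadrature in Sobolev Spaces

Let $p$ be a bounded probability density on $\mathbb R^d$ and write $p[f]=\int fp$. We consider continuous kernels $k(x,y)=k(x-y)\ge0$ with $\int k=1$, whose RKHS $\mathcal H$ is norm-equivalent to $H^s(\mathbb R^d)$ for some $s>d/2$. Matérn and Wendland kernels are examples. Write $\|\cdot\|$ for the norm of $\mathcal H$, and put $\Phi(x)=k(\cdot,x)$ and $\mu_p=k*p$.

The *Matérn kernel of order $s$* has Fourier transform $(1+|\omega|^2)^{-s}$, so it is the fundamental solution of $L=(1-\Delta)^s$. Its derivatives of order less than $2s$ are integrable and decay exponentially. For $d=1$, the orders $s=2,3$ give Matérn-3/2 and Matérn-5/2. Other length scales reduce to this one by rescaling $x$.

We write $\langle x\rangle=(1+|x|^2)^{1/2}$, and a *bump* is a non-negative function in $C_c^\infty$. Constants $c,C>0$ do not depend on $n$.

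### 2.2 Bayesian Quadrature

Given $x_1,\dots,x_n$, the BQ posterior for $p[f]$ is Gaussian. Its standard deviation is the worst-case error of its mean [6], namely

$$\sigma_n=\min_{w\in\mathbb R^n}\Big\|\mu_p-\sum_iw_i\Phi(x_i)\Big\|=\sup\big\{p[f]:\|f\|\le1,\ f(x_1)=\dots=f(x_n)=0\big\}.\tag{1}$$

Optimal BQ (OBQ) minimises $\sigma_n$ over designs. As usual [9], lower bounds follow from (1) by placing bumps where there are no design points. The difficulty is to prove that the algorithm leaves such places.

### 2.3 Design Points from the Frank-Wolfe Algorithm

With residual $r_n=\mu_p-g_n$, the iteration is

$$x_{n+1}\in\operatorname*{argmax}_{x\in\mathbb R^d}r_n(x),\qquad g_{n+1}=(1-\rho_n)g_n+\rho_n\Phi(x_{n+1}).$$

FW takes $\rho_n=1/(n+1)$. FW with line search (FWLS) takes the $\rho_n\in[0,1]$ that minimises $\|r_{n+1}\|$. FWBQ and FWLSBQ apply BQ to the resulting points, and both satisfy $\sigma_n\le\|r_n\|\le Cn^{-1/2}$.

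We allow the *point start* $g_1=\Phi(x_1)$ of [3] and the *zero start* $g_1=0$ of [8, Algorithm 1], for which $x_1$ is omitted from the design. In both cases $r_n$ is continuous, non-zero and vanishes at infinity, and $\int r_n\ge0$. Its maximum is therefore positive and attained. Ties are broken lexicographically, which matters only in Theorem 3.

## 3 The Limits of Reweighting: Lower Bounds for FWBQ and FWLSBQ

Fix a grid of cubes $Q$ so small that $k(x,y)\ge k(0)/2$ for $x,y$ in the same cube. Let $\mathcal Q_n$ consist of the cubes on which $\mu_p\le1/n$.

**Theorem 1 (Saturation).** *From either start,*

$$\sigma_n^2\ge c\sum_{Q\in\mathcal Q_n}\big(\inf_Qp\big)^2$$

*for all $n$ in the case of FWBQ, and for infinitely many $n$ in the case of FWLSBQ. For these $n$:*

1. *$\sigma_n\ge cn^{-1+d/(2\alpha)}$ if $k$ is a Matérn or Wendland kernel and $p(x)\asymp|x|^{-\alpha}$ at infinity;*
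2. *$\sigma_n\ge n^{-1-o(1)}$ if $k$ is a Wendland kernel and $p$ is a finite Gaussian mixture.*

The theorems of this section are proved in Appendix B.

Line search can do far worse than Theorem 1 suggests. Consider the densities

$$p(x)=q(x)\,|x-z|^\gamma\langle x-z\rangle^{-\gamma-\alpha},\qquad\alpha>d,\quad\gamma\ge0,\tag{2}$$

where $z\in\mathbb R^d$ and $q$ is Lipschitz and bounded between positive constants. The case $\gamma=0$ includes the Student density with $\alpha-d$ degrees of freedom.

**Theorem 2 (Slow convergence).** *Let $k$ be a Matérn kernel of integer order $s$ and let $p$ satisfy (2). Then FWLSBQ has $\sigma_n\ge n^{-\beta-o(1)}$ as $n\to\infty$, where*

$$\beta=\frac b2\Big(1+\frac d{2(\alpha-d)}\Big),\qquad b=\begin{cases}1&\text{for the zero start,}\\[2pt]1+\dfrac{2s}{d+\gamma}&\text{for a point start, if some }x_i=z.\end{cases}$$

Thus $\beta\to1/2$ as $\alpha,\gamma\to\infty$. The reason is that FWLS can undo an early mistake only by multiplying it by factors $1-\rho_i$. While the mistake persists, the residual has too much positive mass to be maximised in the tails, so the tails are not visited. The main technical step is to bound how quickly mistakes are forgotten.

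**Proposition 1 (Step sizes).** *For $k$ and $p$ as in Theorem 2, FWLS from any start satisfies $\prod_{i<n}(1-\rho_i)\ge n^{-1/2-o(1)}$.*

One might hope to escape Theorem 2 by requiring $p>0$ and choosing $x_1$ well. This does not help.

**Theorem 3 (Sharpness).** *Let $k$ be a Matérn kernel of integer order $s\ge2$. Fix a starting point $x_1$, a Student density $p_0$ and a ball. There is a strictly positive $C^\infty$ density $p\le2p_0$, equal to $p_0$ on that ball and decaying faster than every power of $|x|$, for which FWLSBQ satisfies*

$$\limsup_{n\to\infty}\frac{\log\sigma_n}{\log n}=-\frac12.$$

These bounds also limit posterior contraction, which is doubly exponential for FWLSBQ in finite dimensions [3].

**Corollary.** *In Theorem 2, for every $f\in\mathcal H$, the posterior mass outside a fixed bounded interval is at least $\exp(-n^{2\beta+o(1)})$. For every $\beta'>\beta$, some fixed $f\in\mathcal H$ has an integration error that is not $\mathcal O(n^{-\beta'})$. In Theorem 3 both statements hold with $\beta=1/2$, the first along a subsequence.*

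## 4 Examples

The following benchmarks show that the slow rates are due to the design. They follow from a standard local argument, given in Appendix E. See [2] for closely related and more general results.

**Proposition 2 (Benchmarks).** *Let $s$ be an integer.*

1. *If $p\le C\langle x\rangle^{-\alpha}$ with $\alpha>s+d/2$, then OBQ has $\sigma_n\le Cn^{-s/d}$. This includes the densities of Theorem 3.*
2. *If $s>d$ and (2) holds with $\gamma=0$ or $\gamma\ge\alpha-d$, then BQ with independent samples from $p$ has $(\mathbb E\sigma_n^2)^{1/2}\le Cn^{-1+d/(2\alpha)}$.*

For the Matérn-5/2 kernel on $\mathbb R$ we obtain the following errors, up to constants.

| Target and start | FWLSBQ, at least | FWBQ, at least | Independent samples, at most | OBQ, at most |
|---|---|---|---|---|
| Student with 5 degrees of freedom, zero start | $n^{-0.55-o(1)}$ | $n^{-11/12}$ | $n^{-11/12}$ | $n^{-3}$ |
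| $p\propto x^{20}/(h^2+x^2)^{20}$, $x_1=0$ | $n^{-0.66}$ | $n^{-0.975}$ | $n^{-0.975}$ | $n^{-3}$ |

*Remark:* For small $h$, the start in the second row is the customary one, $x_1=\operatorname{argmax}\mu_p$. Indeed, $\mu_p$ is even and converges in $C^2$ to $k$ as $h\to0$, and $k$ has a unique, non-degenerate maximum at $0$.

## 5 Conclusions

Optimal weights do not improve the general convergence exponent of FWLS, even for Matérn kernels of arbitrarily high order and smooth positive targets. The exponential rate of [3] therefore has no general counterpart in infinite dimensions.

Our results concern exact maximisation over $\mathbb R^d$. They do not cover random candidate sets, compact domains or the exponentiated-quadratic kernel. For FWBQ without line search we prove saturation at $n^{-1}$, but we do not determine its worst exponent over light-tailed targets.

## References

[1] F. Bach, S. Lacoste-Julien and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. ICML, 2012.

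[2] E. Bandoni, C. P. Robert and J. Stoehr. Rate-optimal randomised kernel quadrature. arXiv:2605.18134, 2026.

[3] F.-X. Briol, C. J. Oates, M. Girolami and M. A. Osborne. Frank-Wolfe Bayesian Quadrature: probabilistic integration with theoretical guarantees. NIPS, 2015.

[4] M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm. SIAM J. Control 6, 1968.

[5] S. Grünewälder. Compressed empirical measures (in finite dimensions). arXiv:2204.08847, 2022.

[6] F. Huszár and D. Duvenaud. Optimally-weighted herding is Bayesian quadrature. UAI, 2012.

[7] T. Karvonen and G. Santin. Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488, 2026.

[8] S. Lacoste-Julien, F. Lindsten and F. Bach. Sequential kernel herding: Frank-Wolfe optimization for particle filtering. AISTATS, 2015.

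[9] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[10] L. Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. arXiv:2101.07564, 2021.

[11] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

# Supplementary Material

## Appendix A: Details for the FWLS Algorithm

Put $\phi_x=\Phi(x)-\mu_p$. The function $\|\phi_x\|^2$ is continuous and positive, and it tends to $k(0)+\|\mu_p\|^2$ at infinity. Hence $c_0\le\|\phi_x\|^2\le C_0$ for positive constants with $C_0\ge\|\mu_p\|^2$. Define

$$G(v)=\sup_x\langle v,\phi_x\rangle_{\mathcal H}=\sup v-p[v]\ge0.$$

Write $\phi=\phi_{x_{n+1}}$. The derivative of $\frac12\|r_n-\rho(\phi+r_n)\|^2$ equals $-G(r_n)-\|r_n\|^2<0$ at $\rho=0$ and $\|\phi\|^2+G(r_n)>0$ at $\rho=1$. Thus $\rho_n\in(0,1)$, and we may define

$$T_n=\prod_{i<n}(1-\rho_i)^{-1},\qquad a_n=T_{n+1}-T_n,\qquad a_0=1,$$

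$$v_n=T_nr_n,\qquad E_n=\|v_n\|^2,\qquad\Lambda_n=E_n/T_n,\qquad G_n=G(v_n).$$

The point $x_{i+1}$ has weight $a_i/T_n$ in $g_n$. For the zero start, the weight $a_0/T_n$ is carried by the zero function.

We have $v_{n+1}=v_n-a_n\phi$. Line search makes $r_{n+1}$ orthogonal to $\Phi(x_{n+1})-g_{n+1}=\phi+r_{n+1}$, so $\langle v_{n+1},\phi\rangle_{\mathcal H}=-\Lambda_{n+1}$. Therefore

$$a_n\|\phi\|^2=G_n+\Lambda_{n+1},\qquad E_{n+1}-E_n=a_n(\Lambda_{n+1}-G_n).\tag{3}$$

**Lemma 1.** *The sequence $\Lambda_n$ is non-increasing, and every weight in $g_n$ is at least $\|r_n\|^2/C_0$. Moreover, $\|r_n\|^2\le C_0/n$, $\rho_n\to0$, $T_n\to\infty$ and $\limsup n\|r_n\|^2>0$.*

*Proof.* The second identity in (3) can be written $T_n(\Lambda_{n+1}-\Lambda_n)=-a_nG_n\le0$. The first identity, together with $\Lambda_1\le C_0$, gives $a_i\ge\Lambda_n/C_0$ for $0\le i<n$. This is the bound on the weights, and summing them gives $n\|r_n\|^2\le C_0$. By Pythagoras, for large $n$,

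$$\rho_n^2=\frac{\|r_n\|^2-\|r_{n+1}\|^2}{\|\phi+r_n\|^2}\le C\big(\|r_n\|^2-\|r_{n+1}\|^2\big).\tag{4}$$

In particular $\rho_n\to0$.

Let $\psi$ be a fixed bump rescaled to radius $h=cT_n^{-1/d}$, with maximum $1$ at $x_2$. For small $c$,

$$-\langle r_n,\psi\rangle_{\mathcal H}\ge a_1/T_n-Ch^d\ge a_1/(2T_n).$$

Since $\|\psi\|\le Ch^{-\lceil s\rceil}$, we get $\|r_n\|\ge cT_n^{-1-\lceil s\rceil/d}$. So $T_n$ grows at least as a positive power of $n$.

We finish as in [4]. If $n\|r_n\|^2\to0$, then (4) and Cauchy-Schwarz give $\sum_{n\le i<2n}\rho_i\to0$. This implies $T_n=n^{o(1)}$, a contradiction. ∎

## Appendix B: Proofs of the Theorems and Corollary

### Proof of Theorem 1

Suppose that all weights in $g_1,\dots,g_n$ are at least $c_1/n$. This holds for every $n$ under FW. Under FWLS it holds for infinitely many $n$, by Lemma 1 and the monotonicity of $\|r_i\|$.

If $i<n$ and $x_{i+1}\in Q\in\mathcal Q_n$, then $g_i(x_{i+1})<\mu_p(x_{i+1})\le1/n$. Since $k\ge0$, at most $2/(c_1k(0))$ earlier points lie in $Q$. Each $Q\in\mathcal Q_n$ therefore contains an open subcube of fixed size with no design point.

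Place a translate $\psi_Q$ of one fixed bump in each subcube, and let $f=\sum_Q(\inf_Qp)\psi_Q$. Write $\Sigma=\sum_Q(\inf_Qp)^2$. Then $p[f]\ge c\Sigma$ and $\|f\|^2\le C\|f\|^2_{H^{\lceil s\rceil}}\le C\Sigma$, so (1) gives the claim.

In case 1 we have $\mu_p\le C\langle x\rangle^{-\alpha}$. Hence $\mathcal Q_n$ contains all cubes outside radius $Cn^{1/\alpha}$, and $\Sigma\ge cn^{-2+d/\alpha}$.

In case 2, fix $\varepsilon>0$ and choose $x$ with $p(x)=n^{-1-\varepsilon}$. Then $|x|=\mathcal O(\sqrt{\log n})$. Since $|\nabla\log p|\le C\langle\cdot\rangle$, we have $p=n^{-1-\varepsilon+o(1)}$ within any fixed distance of $x$. As $k$ has compact support, the cube containing $x$ belongs to $\mathcal Q_n$ for large $n$. ∎

### Proof of Theorem 2

We first show that the positive part of the residual satisfies

$$\int r_n^+\ge cT_n^{-b}\quad\text{for large }n.\tag{5}$$

For the zero start this follows from $\int r_n=1/T_n$.

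For a point start with $x_i=z$, let $\psi$ be a fixed bump rescaled to radius $h=cT_n^{-1/(d+\gamma)}$, with maximum $1$ at $z$. For $n\ge i$ and small $c$,

$$\frac{a_{i-1}}{2T_n}\le\frac{a_{i-1}}{T_n}-Ch^{d+\gamma}\le-\langle r_n,\psi\rangle_{\mathcal H}=-\int r_nL\psi\le Ch^{-2s}\int|r_n|.$$

Here $\int r_n=0$, so $\int|r_n|=2\int r_n^+$ and (5) follows.

Next let $\lambda=\max r_n$. Since $g_n\ge0$, we have $r_n^+\le\min(\lambda,\mu_p)$ and $\lambda\le\mu_p(x_{n+1})$. Using $\mu_p\le C\langle x\rangle^{-\alpha}$ in both inequalities gives

$$\int r_n^+\le C\lambda^{1-d/\alpha}\le C\langle x_{n+1}\rangle^{d-\alpha}.$$

By (5) and the monotonicity of $T_n$, the first $n$ design points lie within radius $\varrho=CT_n^{b/(\alpha-d)}$.

Take a fixed non-zero bump $\psi_0$ supported in $\{2\le|x|\le3\}$. Then $f=\psi_0(\cdot/\varrho)$ vanishes on the design, with $\|f\|\le C\varrho^{d/2}$ and $p[f]\ge c\varrho^{d-\alpha}$. Hence $\sigma_n\ge c\varrho^{d/2-\alpha}\ge cT_n^{-2\beta}$. Proposition 1 says that $T_n\le n^{1/2+o(1)}$, which completes the proof. ∎

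### Proof of Theorem 3

We modify the density repeatedly without changing the steps that FWLS has already taken.

*Step 1) Modifications that preserve the past.* Let $p$ be a smooth density that is positive outside a compact set. Fix $n\ge2$ and put $\lambda=\min_{i<n}\max r_i>0$. Fix a bump $\theta_0$ of integral one, supported so far out that its support avoids $x_1,\dots,x_n$ and has $p>0$ and $\mu_p<\lambda/2$ on it.

Let $\psi\ge0$ be smooth, with integrable derivatives, and vanish at $x_1,\dots,x_n$. Define

$$p^\psi=p-L\psi+\Big(\int\psi\Big)L\theta_0,\qquad\text{so that}\qquad\mu_{p^\psi}=\mu_p-\psi+\Big(\int\psi\Big)\theta_0.$$

Then $\int p^\psi=1$. If $p^\psi\ge0$ and $(\int\psi)\max\theta_0<\lambda/2$, the iterates $g_1,\dots,g_n$ for $p^\psi$ are those for $p$.

To see this, argue by induction on $i<n$. On the support of $\theta_0$, the new residual is below $\lambda$. Elsewhere it is at most $r_i$, with equality at $x_{i+1}$. So the same point is selected. The step size depends on the mean element only through its values at the design points, and these are unchanged.

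*Step 2) Lightening the tails.* Let $\mathcal S_\alpha$ be the class of smooth densities with $p\asymp\langle x\rangle^{-\alpha}$ and $|\partial^\nu p|\le C_\nu p$ for all multi-indices $\nu$. For such $p$ we also have $|\partial^\nu\mu_p|\le C_\nu p$.

Let $\vartheta_0$ be smooth with values in $(0,1]$, equal to $1$ for $|x|\le1$ and to $1/|x|$ for $|x|\ge2$. Put $\vartheta=\vartheta_0(\cdot/N)$ and $\psi=(1-\vartheta)\mu_p$. By Leibniz' rule,

$$p-L\psi=L(\vartheta\mu_p)=(1+\mathcal O(1/N))\,\vartheta p,$$

and every derivative of this function is $\mathcal O(\vartheta p)$. As $N\to\infty$, Step 1 applies and gives $p^\psi\in\mathcal S_{\alpha+1}$ with $p^\psi\le(1+o(1))p$.

*Step 3) Creating and filling a zero.* Let $z$ be one of $x_1,\dots,x_n$. Take a ball $D$ about $z$, of radius at most one, that contains none of these points other than $z$. Let $\theta$ be a bump supported in $D$ and equal to $1$ on the concentric ball $D/2$. For smooth $u$ supported in $D/4$, put $\varphi=k*u$, $\xi=x-z$ and

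$$\psi=\theta\Big\{\varphi-\varphi(z)\cosh\xi_1-\sum_j\partial_j\varphi(z)\sinh\xi_j+C\|\varphi\|_{C^2}\sum_j\xi_j\sinh\xi_j\Big\}.$$

Then $\psi(z)=0$, and Taylor's theorem gives $\psi\ge0$ for a suitable $C=C(d)$. Since $s\ge2$, $L$ annihilates the hyperbolic terms. Hence $L\psi-u$ vanishes on $D/2$ and outside $D$, and

$$\|L\psi-u\|_\infty+\int\psi\le C_D\big(\|\varphi\|_{C^2}+\|u\|_{L^1}\big).$$

The derivatives of $k$ up to order two are integrable. The right side therefore tends to zero if $u$ stays bounded and $\|u\|_{L^1}\to0$.

To create a zero, let $p\in\mathcal S_\alpha$ and let $\gamma>0$ be even. Take $u=p\,\zeta_0((\cdot-z)/h)$, where the bump $\zeta_0$ equals $1-|x|^\gamma$ near $0$ and is less than $1$ away from $0$. As $h\to0$, Step 1 applies, $p^\psi$ satisfies (2), and $p^\psi\le(1+o(1))p$.

To fill this zero at any later time, repeat the construction with a smaller $D$, taking $u$ to be a small negative multiple of a bump that is positive at $z$. The result lies in $\mathcal S_\alpha$ again. The change has fixed compact support and is uniformly as small as we wish.

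*Step 4) Iteration.* Let $p_0\in\mathcal S_{\alpha_0}$ and $n_0=2$, and let the given ball lie within radius $\varrho$. Given $p_j\in\mathcal S_{\alpha_0+j}$ and $n_j$, first lighten the tails, preserving $n_j$ iterates.

The new design sequence is unbounded, because $r_n\to0$ and the density is positive. Choose a design point $z$ of index greater than $n_j$ with $|z|>\varrho+j+1$. Create a zero of order $2j+2$ there, preserving the run up to that index.

By Theorem 2 there is a later time $n_{j+1}$ with $\sigma_{n_{j+1}}>n_{j+1}^{-1/2-\varepsilon_j}$, where we may take $\varepsilon_j\to0$. Fill the zero, preserving $n_{j+1}$ iterates and this strict inequality, to obtain $p_{j+1}$. The inequality can be preserved because, for a fixed design, (1) gives

$$|\sigma_n(p)-\sigma_n(p')|\le\sqrt{k(0)}\,\|p-p'\|_{L^1}.\tag{6}$$

Steps 2 and 3 let us arrange that $\mu_{p_{j+1}}=\mu_{p_j}$ within radius $\varrho+j$, and that $p_{j+1}\le(1+2^{-j-2}/n_j)p_j$.

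The sequence $p_j=L\mu_{p_j}$ is eventually constant on each ball. Its limit $p$ is smooth and positive, and it is a density by dominated convergence. It satisfies $p\le2p_j$ and $\|p-p_j\|_{L^1}\le1/n_j$ for every $j$. In particular it decays faster than every power.

At each point, $\mu_p$ agrees with $\mu_{p_j}$ for all large $j$. Hence $p$ and $p_j$ generate the same first $n_j$ iterates. Now (6) gives $\sigma_{n_j}(p)\ge n_j^{-1/2-o(1)}$, and Lemma 1 gives the matching upper bound. ∎

### Proof of the Corollary

A Gaussian with variance $\sigma_n^2$ puts mass at least $\mathbb P(|\mathcal N(0,1)|>t/\sigma_n)$ outside any interval of length $2t$. For large $n$ this is at least $\exp(-t^2/\sigma_n^2)$. The claim about fixed integrands follows from the uniform boundedness principle, since the error functional has norm $\sigma_n$. ∎

## Appendix C: Bounding the Step Sizes

Proposition 1 will follow once we show that $E_n\le T_n^{o(1)}$. Each step adds $a_n^2\|\phi\|^2$ to $E_n$ and removes $2a_nG_n$. We compare $E_n$ with a quadratic form that gains almost as much and loses hardly more, yet is small whenever $G_n$ is small. This form is constructed in Appendix D.

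**Lemma 2.** *Let $k$ and $p$ be as in Theorem 2. For every $\varepsilon\in(0,1)$ and $\varrho>0$ there are a symmetric bilinear form $\mathcal B$ on $\mathcal H$ and a constant $C_{\mathcal B}$ such that:*

- *(a) $\mathcal B(\phi_x,v)\le(1+\varepsilon)G(v)$ for all $x$ and $v$;*
- *(b) $|\mathcal B(v,v)|\le C_{\mathcal B}G(v)^2$ for all $v$;*
- *(c) $\mathcal B(\phi_x,\phi_x)\ge\|\phi_x\|^2-\varepsilon$ for $|x|\le\varrho$.*

*Proof of Proposition 1.* Fix $\varepsilon\in(0,1)$. The constants $C$ below do not depend on it.

Set $A_1=1$. For $j=1,\dots,\lceil1/\varepsilon\rceil$, make the following choices in turn:

- a radius $\varrho_j>1$ with $A_j\int_{|x|>\varrho_j-1}p\le\varepsilon$;
- a form $\mathcal B_j$ from Lemma 2 for $(\varepsilon,\varrho_j)$;
- a threshold $A_{j+1}>A_j$ with $A_{j+1}^2\ge(1+C_{\mathcal B_j})/\varepsilon$.

By Lemma 1, all large times can be split into consecutive blocks $[m,m']$ with $2\le T_{m'}/T_m\le3$. Fix a block and write $E=E_m$ and $\Lambda=\Lambda_m$. We claim that

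$$E_{m'}\le(1+C\varepsilon)E\quad\text{if }m\text{ is large}.\tag{7}$$

Sums below run over $m\le n<m'$. Since $\Lambda_n$ is non-increasing, $\sum a_n\Lambda_{n+1}\le2E$. Then (3) gives

$$\sum a_nG_n\le3E,\qquad\sum a_n^2\le5E/c_0.\tag{8}$$

By the pigeonhole principle, there is a $j$ such that the steps with $A_j\Lambda<a_n\le A_{j+1}\Lambda$ contribute at most $C\varepsilon E$ to $\sum a_n^2$. Fix this $j$ and put $F_n=E_n-\mathcal B_j(v_n,v_n)$.

Property (a) implies $-\mathcal B_j(\phi_x,\phi_x)\le2G(-\phi_x)\le2C_0$ for all $x$. Expanding $v_{n+1}=v_n-a_n\phi$ and using (a) and (c), we obtain

$$F_{n+1}-F_n\le2\varepsilon a_nG_n+\varepsilon a_n^2+Ca_n^2\,\mathbf 1\{|x_{n+1}|>\varrho_j\}.\tag{9}$$

Call a time $n\in[m,m']$ *calm* if $G_n\le\Lambda$. By (3), a step from a calm time increases $E_n$ by at most $2\Lambda^2/c_0$, and no other step increases it. So (7) is immediate if there is no calm time. Otherwise, divide the steps between the first and last calm times into *excursions* joining consecutive calm times.

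*Excursions containing a step with $a_n>A_{j+1}\Lambda$.* By (8), there are at most $CE/(A_{j+1}\Lambda)^2$ of these. Applying (b) at both endpoints shows that each increases $F_n$ by at most $C(1+C_{\mathcal B_j})\Lambda^2$. Their total contribution is at most $C\varepsilon E$.

*The remaining excursions.* By (8), (9) and the choice of $j$, they contribute at most

$$C\varepsilon E+CA_j\Lambda\sum a_n\mathbf 1\{|x_{n+1}|>\varrho_j\}.$$

Take a bump $\psi_j\le1$ that equals $1$ within radius $\varrho_j-1$ and vanishes outside radius $\varrho_j$. The weights in $g_{m'}$ sum to one, so the last sum is at most

$$T_{m'}\big(1-\langle g_{m'},\psi_j\rangle_{\mathcal H}\big)\le3T_m\big(\varepsilon/A_j+\|\psi_j\|\,\|r_{m'}\|\big).$$

For large $m$, these excursions therefore also contribute at most $C\varepsilon E$.

Finally, apply (b) at the first and last calm times, and allow for the one step that leaves the last. This gives

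$$E_{m'}-E\le C\varepsilon E+C(1+C_{\mathcal B_j})\Lambda^2.$$

Since $\Lambda^2=E\|r_m\|^2$ and $j$ ranges over a fixed finite set, (7) follows.

Within a block $E_n\le3E_m$, and there are $\mathcal O(\log T_n)$ blocks before time $n$. As $\varepsilon$ was arbitrary, $E_n\le T_n^{o(1)}$. By (3) and the inequality $a_i/T_{i+1}\le\log(T_{i+1}/T_i)$,

$$c_0\sum_{1\le i<n}a_i^2\le E_1+2\sum_{1\le i<n}a_i\Lambda_{i+1}\le E_1+2\big(\max_{i\le n}E_i\big)\log T_n\le T_n^{o(1)}.$$

Cauchy-Schwarz gives $(T_n-1)^2\le nT_n^{o(1)}$, and hence $T_n\le n^{1/2+o(1)}$. ∎

## Appendix D: Constructing the Bilinear Form

We prove Lemma 2 by approximating $k$ with a symmetric kernel whose image under $L$ is non-negative and nearly preserves $p$. Translate so that $z=0$. Let $\delta<1/4$ and $\ell<1$ be small, and put

$$R=\ell^{-(\gamma+1)/\alpha},\qquad\eta=R^{-1/4}.$$

Constants without subscripts, including implicit ones, are independent of $\delta$ and $\ell$.

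*Step 1) Weights and mollifiers.* Let

$$t(x)=R^{-2\alpha}(R+|x|^2)^\alpha,\qquad\chi=\frac1{1+t},\qquad\bar\chi=1-\chi.$$

Translation by $h$ changes each of $\chi$ and $\bar\chi$ by a factor of at most $(1+|h|)^{2\alpha}$. Every derivative of $\log t$ is $\mathcal O(R^{-1/2})$, so

$$|\partial^\nu\chi|+|\partial^\nu(\chi\bar\chi)|\le C_\nu\eta^2\chi\bar\chi\qquad(\nu\ne0).\tag{10}$$

Put $U=\sum_{|\nu|<2s}|\partial^\nu k|$ and $V=\sum_{j\ge1}\big(U/(2\|U\|_{L^1})\big)^{*j}$. Then $V$ is an even probability density with all moments finite, and $U+U*V\le CV$.

Let $S(h)\propto\exp(-\langle h/\ell\rangle)$ be a probability density and let $\widetilde S=V*S$. We have $|\partial^\nu S|\le C_\nu\ell^{-|\nu|}S$ and $S(h+h')\le e^{|h'|/\ell}S(h)$. The same bounds hold for $\widetilde S$.

With $\bar x=(x+y)/2$, define the symmetric function

$$W(x,y)=\chi(\bar x)\big\{S(x-y)+\eta\bar\chi(\bar x)\widetilde S(x-y)\big\}.$$

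It changes by a bounded factor when its arguments move by at most $4\ell$. It also satisfies $W\le C\ell^{-d}$ and $\int W(x,y)\,dx\asymp\chi(y)$. We need one further estimate:

$$\int p(x)W(x,y)\,dx\le\begin{cases}p(y)\{1+C_\delta(\eta+\ell+\ell/|y|)\},&|y|\ge\delta\ell,\\ C\ell^\gamma,&|y|\le4\ell.\end{cases}\tag{11}$$

To prove it, note that (2) gives $p(x)\le C|x|^\gamma$ and

$$p(y+h)\le p(y)\big(1+|h|+|h|/|y|\big)^C.$$

Integrating these bounds against $S$ handles the first term of $W$. The second term contributes at most $C\eta p(y)$ when $|y|\ge1$. When $|y|\le1$ it contributes at most $C\bar\chi(y)\le CR^{-\alpha}=C\ell^{\gamma+1}$. This proves (11).

*Step 2) Smoothing and cutting off at infinity.* Define

$$k_1(x,y)=\chi(\bar x)(k*S)(x-y)+\eta(\chi\bar\chi)(\bar x)(k*\widetilde S)(x-y).$$

Apply $L_y$. The terms in which no derivative falls on a weight add up to $W$. In every other term, fewer than $2s$ derivatives fall on $k$. By (10) and the definition of $V$, such a term is $\mathcal O(\eta^2)(\chi\bar\chi)(\bar x)\widetilde S(x-y)$. Further derivatives can be placed on the weights or on $S$ and $\widetilde S$. Consequently,

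$$L_yk_1=(1+\mathcal O(\eta))W,\qquad|L_xL_yk_1|\le C\ell^{-2s}W.\tag{12}$$

For fixed $\ell$, we have $\chi\le C_\ell\langle\cdot\rangle^{-2\alpha}$, and the derivatives of $k*S$ and $k*\widetilde S$ decay faster than every power. Since $\langle x\rangle,\langle y\rangle\le2\langle\bar x\rangle\langle x-y\rangle$, each derivative of $k_1$ is bounded by a multiple of $\langle x\rangle^{-\alpha}\langle y\rangle^{-\alpha}$. The kernels $k_2$ and $k_3$ below inherit this property, which justifies all integrations by parts.

*Step 3) Removing a neighbourhood of the origin.* There is a function $\Gamma$, supported in $\{|x|\le3\ell\}$, with $0\le\Gamma\le C\ell^{2s-d}$, such that $L\Gamma+\kappa$ is the Dirac mass at $0$. Here $\kappa$ is supported in $\{2\ell\le|x|\le3\ell\}$ and $|\kappa|\le C\ell^{-d}$.

To construct it, take the Dirichlet Green function of $(\ell^2-\Delta)^s$ on the ball of radius $4$, with pole at $0$. The Poincaré and Sobolev inequalities bound it uniformly in $\ell$. Interior elliptic estimates do the same for its derivatives on $\{2\le|x|\le3\}$. Make it non-negative by adding the homogeneous solution $C\cosh(\ell\,e\cdot x)$, where $e$ is a unit vector. Multiply by a bump equal to $1$ within radius $2$ and supported within radius $3$. If $\Gamma_0$ is the result, set $\Gamma=\ell^{2s-d}\Gamma_0(\cdot/\ell)$.

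Let $\zeta\le1$ be a bump equal to $1$ within radius $\delta\ell$ and supported within radius $2\delta\ell$. Define

$$Pg=g-\Gamma*(\zeta Lg),\qquad\text{so that}\qquad LPg=(1-\zeta)Lg+\kappa*(\zeta Lg).$$

The last term is supported where $\zeta=0$. Set $k_2=P_xP_yk_1$, which is symmetric.

Since $\int\zeta\le C\delta^d\ell^d$, (12) and the local comparability of $W$ give $L_yP_xk_1=(1+\mathcal O(\eta+\delta^d))W$. The formula for $LP$ then gives

$$L_yk_2=(1-\zeta(y))\big(1+\mathcal O(\eta+\delta^d)\big)W\ge0.\tag{13}$$

Also, $k_1-k_2=\Gamma*_x(\zeta L_xk_1)+\Gamma*_y(\zeta L_yP_xk_1)$, so

$$0\le k_1-k_2\le C\ell^{2s}W\big(\mathbf 1\{|x|\le4\ell\}+\mathbf 1\{|y|\le4\ell\}\big).\tag{14}$$

*Step 4) Removing constants.* Let $M(x)=\int k_2(x,y)\,dy$ and $Z=\int M$. By symmetry and (13), $LM\asymp(1-\zeta)\chi$. Hence $M=k*LM\ge0$ and $Z=\int LM\asymp R^d$.

Next,

$$1-\int k_1(x,y)\,dy=\int\bar\chi(\bar x)(k*S)(x-y)\,dy-\eta\int(\chi\bar\chi)(\bar x)(k*\widetilde S)(x-y)\,dy.$$

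The first integral on the right is comparable to $\bar\chi(x)$, and the second is $\mathcal O(\bar\chi(x))$. For small $\eta$ the left side therefore lies in $[0,C\bar\chi(x)]$. Using (11), (14) and $\bar\chi\le\min(1,t)$, we conclude that

$$M\le1,\qquad1-p[M]\le Cp[\bar\chi]+C\ell^{2s+d+\gamma}\le CR^{d-\alpha}.\tag{15}$$

Put $k_3(x,y)=k_2(x,y)-M(x)M(y)/Z$. For bounded $v$ and $v'$, define

$$\mathcal B_\ell(v,v')=\iint(L_xL_yk_3)(x,y)\,v(x)v'(y)\,dx\,dy.$$

Since $\int k_3(x,y)\,dy=0$, this form vanishes when either argument is constant. Given $v\in\mathcal H$, let $u=\sup v-v\ge0$, so that $p[u]=G(v)$.

The function $L_xL_yk_3$ vanishes if $|x|<\delta\ell$ or $|y|<\delta\ell$. By the decay noted in Step 2, it is bounded in absolute value by $C_{\delta,\ell}\,p(x)p(y)$. As $\mathcal B_\ell(v,v)=\mathcal B_\ell(u,u)$, property (b) holds.

We also have $\mathcal B_\ell(\Phi(x),\Phi(y))=k_3(x,y)$. As $\ell\to0$, $k_1\to k$ boundedly and locally uniformly, while $k_3-k_1=\mathcal O(\ell^{2s-d}+R^{-d})$. So (c) holds for all small $\ell$.

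*Step 5) Averaging over scales.* We have

$$\mathcal B_\ell(\phi_x,v)=\int u(y)\Big\{\int p(x')L_yk_2(x',y)\,dx'-L_yk_2(x,y)+\big(M(x)-p[M]\big)\frac{LM(y)}Z\Big\}dy.$$

The expression in braces vanishes for $|y|<\delta\ell$. Elsewhere, its first term is controlled by (11) and (13), and its second term is non-positive. By (15), its third term is at most $CR^{-\alpha}\chi(y)$. This is at most $C_\delta\ell\,p(y)$ for $\delta\ell\le|y|\le1$, and at most $C\min(|y|/R,R/|y|)\,p(y)$ for $|y|\ge1$.

The braces are thus bounded above by

$$p(y)\big\{1+C\delta^d+C_\delta\big(\eta+\ell+\omega_\ell(y)\big)\big\},\qquad\omega_\ell(y)=\frac\ell{|y|}\mathbf 1\{|y|\ge\delta\ell\}+\min\Big(\frac{|y|}R,\frac R{|y|}\Big).$$

Along $\ell=2^{-j}$, both $\ell$ and $R$ are geometric sequences. Hence $\sum_j\omega_{2^{-j}}(y)\le C_\delta$ uniformly in $y$.

Fix $\delta$ with $C\delta^d\le\varepsilon/2$ and, as in the usual logarithmic cut-off, set

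$$\mathcal B=\frac1N\sum_{j=N+1}^{2N}\mathcal B_{2^{-j}}.$$

For large $N$ this form satisfies (a). Properties (b) and (c) are preserved by averaging. ∎

## Appendix E: Rates for Optimal and Independent Designs

We prove Proposition 2 using the following consequence of the sampling inequality [11, Theorem 11.32]. Split a cube $Q$ of side at most one into $j^d$ congruent subcubes. If each contains a zero of $f$, then $\|f\|_{L^2(Q)}\le Cj^{-s}\|f\|_{H^s(Q)}$. With $j=1$ this inequality needs no zeros.

Partition $\mathbb R^d$ into such cubes, up to a null set. Let $j_Q$ be either $1$ or a value for which every subcube contains a design point. Then (1) and Cauchy-Schwarz give

$$\sigma_n^2\le C\sum_Q|Q|\,\big(\sup_Qp\big)^2j_Q^{-2s}.\tag{16}$$

For part 1, use unit cubes with centres $y_Q$ and put $\theta=2\alpha/(2s+d)>1$. Place a grid of $\lfloor cn^{1/d}\langle y_Q\rangle^{-\theta}\rfloor^d$ points in $Q$. For small $c$ this uses at most $n$ points in total, and (16) gives

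$$\sigma_n^2\le Cn^{-2s/d}\sum_Q\langle y_Q\rangle^{-\theta d}\le Cn^{-2s/d}.$$

For part 2, use unit cubes if $\gamma=0$. Otherwise use dyadic cubes of side comparable to $\min(1,\operatorname{dist}(Q,z))$. In both cases $p$ varies by a bounded factor on each cube.

Let $N_Q=n\int_Qp$. If $N_Q\ge1$, take $j=\lceil N_Q^{1/s}\rceil$. Some subcube is then empty with probability at most $j^d\exp(-cN_Q/j^d)$, which is at most $CN_Q^{-2}$ because $s>d$. Use $j_Q=1$ on that event and also when $N_Q<1$. Then (16) gives

$$\mathbb E\sigma_n^2\le Cn^{-2}\sum_Q|Q|^{-1}\min(N_Q,1)^2.$$

The cubes away from $z$ contribute $\mathcal O(n^{-2+d/\alpha})$. If $\gamma>0$, there are boundedly many cubes of each side $2^{-i}$ near $z$. Together they contribute $\mathcal O(n^{-2+d/(d+\gamma)})$, which is no larger when $\gamma\ge\alpha-d$. ∎
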